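# SCORING EVERY CAUSAL DISCOVERY EXPERT FROM ONE DATASET: SPARSE DISCRETE NETWORKS WITH GENERIC INDEPENDENT MECHANISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ensemble of causal discovery algorithms should weight its members by competence, but competence is measured against a graph that nobody knows. Voting-based guarantees infer it from agreement among algorithms that err independently. We show that it can be inferred from the data instead. Consider a discrete causal network on $d$ nodes, with bounded degree and no hidden confounders. Its conditional probability tables, and its orientation within an arbitrary Markov equivalence class, are drawn from an unknown modular prior shared among finitely many kinds of nodes. The prior is positive, lies in a known compact smoothness class, and is generic, as holds almost surely after an arbitrarily small random perturbation. We prove that, for every $\varepsilon>0$ and large $d$, one observational sample of polynomial size suffices to estimate the structural Hamming error of each of up to $e^{\sqrt d}$ algorithms to within $\varepsilon d$. It also suffices to output a graph whose error exceeds the smallest of theirs by at most $\varepsilon d$. The algorithms may be arbitrarily dependent and may include the Bayes rule that knows the prior. Genericity cannot be dropped.

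## 1 INTRODUCTION

Different causal discovery algorithms return different graphs, and a practitioner has no labels with which to choose among them. Vo, Li & Gong (2026) treat this as a voting problem. Each algorithm is an expert with an unknown competence matrix. They show that Bayes voting recovers the graph as conditionally independent, informative experts accumulate. They also estimate competence, up to relabelling, from independent voting profiles.

Two difficulties remain. First, algorithms that read the same data can share their mistakes, and agreement does not reveal a shared mistake. Second, their experiments show that an ensemble can lose to its best member. One would like to know how wrong each expert is on the dataset at hand, and to do as well as the best one, with no assumption about how experts err.

The obstacle is Markov equivalence. Many graphs fit the data equally well, so the accuracy of an orientation rule depends on how nature chooses mechanisms. Bayesian methods postulate this prior, and supervised methods learn it from labelled graphs. Learning it from an unlabelled network looks circular, since one must know the arrows to know which conditional distributions are the mechanisms.

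**Contributions.** We break this circle for discrete, causally sufficient networks of bounded degree, under an unknown generic modular prior in a known smoothness class.

- One dataset determines the competence of every expert and yields a vote that matches the best expert, up to $\varepsilon d$ edges (Theorem 1). This holds in every equivalence class, including those with no v-structure.
- An unlabelled mixture over all DAGs on any number of discrete variables, with smooth independent mechanism priors, generically has only one such decomposition (Theorem 2).
- The source of an undirected component with $L$ nodes can be located to within distance $O(\log^2L)$ without knowing the prior (Theorem 3).

## 2 PRELIMINARIES

**Notation.** The nodes are $[d]=\{1,\dots,d\}$. For a node set $R$, $N[R]$ consists of $R$ and its neighbours. A graph $G$ gives each pair $e$ a state $G_e\in\{\to,\leftarrow,\text{no edge}\}$. The structural Hamming distance (SHD) counts the pairs on which two graphs differ.

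**Structural Causal Model.** Each variable has finitely many states, and at least two. For a distribution $\theta$, write $\theta_S$ for the marginal of $X_S$ and $\theta_{v|A}$ for the *table* of $X_v$ given $X_A$. A directed acyclic graph (DAG) and its tables define $\theta=\prod_v\theta_{v|\mathrm{pa}(v)}$. Positive tables form an open polytope, with all but the last entry of each row as coordinates. Almost every choice of tables is faithful to the DAG (Meek, 1995).

**Markov Equivalence.** An orientation is *moral* if it is acyclic and has no v-structure. The edges whose direction varies over an equivalence class form connected chordal induced subgraphs, called *chain components*. Each remaining node is a component by itself. All nodes of a component have the same parents outside it. The class consists of all ways of giving each component a moral orientation (Andersson et al., 1997).

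**Optimal Transport.** We compare conditional distributions by their largest entrywise difference. For two laws of a random conditional distribution, the Kantorovich distance is $W(\nu,\nu')=\sup_f\int f\,d(\nu-\nu')$, taken over 1-Lipschitz $f$.

## 3 STRUCTURE LEARNING FROM DEPENDENT EXPERTS

Fix a degree bound $\Delta\ge1$ and a finite set of *colours*. Each node has an observed colour, which determines its number of states. The *signature* of a node lists its own colour and then those of its parents, in order of index. A *prior* $\varphi$ assigns to each of the finitely many signatures $\sigma$ a positive integrable function $\varphi_\sigma$ on the corresponding tables.

**Assumption 1 (Independent, Shared Mechanisms).** *For some equivalence class $\mathcal E$ of maximum degree at most $\Delta$, the true DAG $G$ and its tables $t_v$ have law proportional to*
$$\mathbf 1[G\in\mathcal E]\prod_{v\in[d]}\varphi_{\sigma(v,G)}(t_v)\,dt_v.\tag{1}$$

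This is a modular prior in the sense of Heckerman et al. (1995) and Friedman & Koller (2003). The masses $\int\varphi_\sigma$ are unknown structural preferences. If they all equal one, $G$ is uniform on $\mathcal E$. The learner knows neither $\mathcal E$ nor $\varphi$.

**Assumption 2 (Smoothness).** *The prior belongs to a known set $\Phi$ of positive, uniformly bounded, $C^\infty$ priors that is compact under locally uniform convergence.*

For example, $\Phi$ may contain all priors whose logarithms obey given bounds on their derivatives of each order $0,1,2,\dots$. This class is infinite-dimensional.

**Condition 1 (Genericity).** *A positive smooth function $f$ is generic if, for almost every $t$, the coordinates of $t$ and the numbers $\partial^\alpha\log f(t)$, $|\alpha|\ge1$, are algebraically independent over $\mathbb Q$. A prior is generic if each $\varphi_\sigma$ is.*

In words, $\nabla\log f$ solves no polynomial differential equation with rational coefficients on a set of positive measure. This is the typical situation.

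**Proposition 1 (Genericity Is Typical).** *Let $w_1,w_2,\dots$ enumerate $\cos(q\cdot t)$ and $\sin(q\cdot t)$ over rational vectors with $\|q\|\le1$. Put $h=\sum_j2^{-j}\xi_jw_j$, with $\xi_j$ independent and uniform on $[-1,1]$. For every positive smooth $f$ and every $\eta\ne0$, the function $fe^{\eta h}$ is almost surely generic.*

### 3.1 RECOVERY OF COMPETENCE AND THE BAYES VOTE

The learner sees a dataset $\mathcal D$ of $m$ independent samples from $\theta$. A *panel* is a list of random graphs $\tilde G_1,\dots,\tilde G_n$ such that $(\mathcal D,\tilde G_1,\dots,\tilde G_n)$ is independent of $G$ given $\theta$. Experts may therefore use the data, shared randomness, the exact distribution $\theta$, and even the true prior. The realized **competence matrix** of expert $i$ is
$$T_i(s,s')=\#\{e:G_e=s,\ \tilde G_{i,e}=s'\}.$$
Its off-diagonal entries sum to $\mathrm{SHD}(\tilde G_i,G)$.

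The procedure in Appendix B has one integer tuning parameter $K$. It computes from $\mathcal D$ a probability vector $\hat p_e$ for each pair, and returns
$$\hat T_i(s,s')=\sum_{e:\,\tilde G_{i,e}=s'}\hat p_e(s),\qquad \hat G_e=\arg\max_s\hat p_e(s).\tag{2}$$

**Theorem 1 (Competence from One Dataset).** *Let Assumptions 1 and 2 hold, with $\varphi$ generic. There is an exponent $a=a(\Delta)$ with the following property. Fix $\varepsilon>0$, then a sufficiently large $K$, then a sufficiently large $d$. For every class $\mathcal E$, every $m\ge d^a$ and every panel of $n\le e^{\sqrt d}$ experts, with probability at least $1-\varepsilon$,*

*(i) $|\hat T_i(s,s')-T_i(s,s')|\le\varepsilon d$ for all $i,s,s'$, and*

*(ii) $\mathrm{SHD}(\hat G,G)\le\min_i\mathrm{SHD}(\tilde G_i,G)+\varepsilon d$.*

The proof is in Appendix C.2. The thresholds for $K$ and $d$ depend on $\varphi$ and $\Phi$, but not on the class, the colouring or the panel. If the experts return DAGs, (ii) also holds for the DAG minimizing the estimated error $\sum_e(1-\hat p_e(\hat G_e))$.

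### 3.2 RECOVERY VIA DECOMPOSITION INTO MODULES

**Units of Aggregation.** Chain components may be arbitrarily large, but they break into small pieces once their source is known. Let $H$ be a chain component and $r$ one of its nodes. Call an edge *free* if it takes both directions among the moral orientations with source $r$. The connected components formed by the free edges, including isolated nodes, are the *modules* of $(H,r)$. This decomposition is due to He et al. (2015). We prove the form we need in Appendix C.3.

**Lemma 1.** *Let $H$ be connected and chordal, with degree at most $\Delta$. Let $R$ be a connected node set containing $r$.*

*(a) A moral orientation has exactly one source. If it is $r$, every chordless path from $r$ is directed away from $r$, and every edge leaving $N[R]$ points outward.*

*(b) The moral orientations with source $r$ form a Cartesian product over the modules. A module has at most $\Delta$ nodes, all with the same parents outside it.*

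*(c) These orientations are also the product of the moral orientations of $H[N[R]]$ with source $r$ and a set of orientations of the other edges. The latter set is the same for all $r\in R$.*

We split chain components with more than $K$ nodes in this way, and treat each smaller component as one module. The *local distribution* of a module $B$ with outside parents $P$ is $\theta_{B|P}$. It is the product of the tables in $B$, because no node of $P$ descends from $B$. By (1), the modules are independent given the sources of the large components.

The *type* of a module records its graph, its allowed orientations, the colours and relative order of the nodes of $B\cup P$, and whether it came from a large component.

## 4 ESTIMATING THE PRIOR WITHOUT LABELS

Modules of one type are independent copies of a small causal problem whose answer is hidden. The next theorem shows that such copies determine the posterior of the answer.

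Fix finitely many discrete variables and a finite set of *contexts*, such as the values of $X_P$. Every table is also indexed by the context. A *population* draws a DAG $G$ with probability $\pi_G$ and then draws its tables independently, with positive $C^\infty$ densities $f_{G,v}$.

**Theorem 2 (Identifiability).** *Suppose that two populations give the same law of $\theta$, and that the densities of the first are generic. Then they give the same law of $(G,\theta)$.*

The proof is in Appendix C.4. The second population need not be generic. Densities may be shared across graphs and nodes, or may all be different.

**Parameter Estimation with Optimal Transport.** Let $\nu^\psi_\tau$ be the law of the local distribution of a type-$\tau$ module under the prior $\psi$. Let $\hat\nu_\tau$ be the empirical law over the modules of that type. Like Vo et al. (2026), we use a minimum Kantorovich estimator (Bassetti et al., 2006), here applied to local distributions:
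$$\hat\varphi_\tau\in\arg\min_{\psi\in\Phi}W(\hat\nu_\tau,\nu^\psi_\tau).\tag{3}$$

**Locating Sources.** A large component has to be split before the prior is known. Along a path leading away from the source, each new conditional distribution is independent of what precedes it. For a generic prior, no prior in $\Phi$ reproduces this behaviour in the opposite direction.

**Theorem 3 (Source Location).** *Let Assumptions 1 and 2 hold, with $\varphi$ generic. There are constants $c,C>0$ such that the following holds for every chain component with $L$ nodes and source $r$. Outside an event of probability $CLe^{-c\log^2L}$, the estimate $\hat r$ of Appendix B lies within distance $5+\log^2L$ of $r$, provided the local distributions supplied to it are accurate to within $c$.*

The proof is in Appendix C.5.

## 5 RESULTS AND DISCUSSION

**(F1) Competence does not have to come from agreement.** Theorem 1 applies to a single expert, to identical experts, and to experts that are usually wrong. Under its assumptions, the size and diversity of the panel are irrelevant to identification, and no relabelling ambiguity remains.

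**(F2) The gain over the equivalence class can be linear in $d$.** Let $G$ be uniform over the moral orientations of a path. The $j$-th edge points forward with probability $j/d$. A rule that uses only the class therefore makes at least $d/4-O(1)$ errors on average. The source determines every edge, so Theorem 3 gives $O(\log^2d)$ errors with high probability.

**(F3) Genericity cannot be dropped.** Take $d/2$ disjoint edges, each joining a red and a blue binary node. Let each joint table be uniform on its simplex. In either direction, the marginal is then $\mathrm{Beta}(2,2)$ and the conditional table is independent and uniform.

Give red $\to$ blue probability $0.9$ under one prior and $0.1$ under another. The law of $\theta$ is the same under both. Yet the expert who always votes red $\to$ blue makes about $0.05d$ errors under the first and $0.45d$ under the second, so (i) fails. Averaged over the two priors, any procedure makes at least $d/4$ errors. Hence (ii) fails against the two constant experts.

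## 6 LIMITATIONS AND CONCLUSION

A large network whose mechanisms are independent draws from a shared generic prior contains enough information to grade the algorithms that are run on it.

The result needs discrete variables, bounded degree, no hidden confounding and a correctly specified class $\Phi$. It is an average-case statement under (1), and its error is additive. The thresholds for $K$ and $d$ come from compactness and are not explicit. We make no claim about the cost of solving (3), and we report no experiments.

Condition 1 is sufficient, and we do not claim that it is necessary. It excludes the usual closed-form densities until they are perturbed. Describing the exceptional priors exactly, and obtaining rates, remain open.

# Appendix

## A RELATED WORK

### A.1 Competence Without Labels

The model of Dawid & Skene (1979) is identified through conditional independence of the experts (Allman et al., 2009; Gordon et al., 2024). Vo et al. (2026) bring this approach to causal graphs. Other work models dependence parametrically (Balasubramanian et al., 2026) or uses consensus edges as substitute labels (Peng et al., 2026). Compatibility scores (Faller et al., 2024; Jahn & Janzing, 2026) can expose faulty outputs, but they are not estimates of the structural Hamming error.

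### A.2 Independent Mechanisms

The use of independent mechanisms to orient edges is developed by Janzing & Schölkopf (2010). The closest identification result we know is the causal de Finetti theorem of Guo et al. (2023), in which many environments share one DAG. Chang & Taskin (2026) allow several DAGs with a common order. Theorem 2 lets each copy have its own DAG and order, and Theorem 1 needs only one environment.

Geiger & Heckerman (1997) show that parameter independence in both directions, both between and within tables, forces Dirichlet priors. This underlies (F3). Dhir et al. (2024) show that specified priors can distinguish equivalent models. Supervised methods obtain the prior from labelled or simulated examples (Lopez-Paz et al., 2015; Chen et al., 2026). We learn it without labels, in the spirit of Robbins (1956).

### A.3 Functional Equations

The idea that a function solving no algebraic differential equation cannot be assembled from simpler functions goes back to Hilbert and to Ostrowski (1920). Linearizing algebraic relations by derivations is a standard device; see Ax (1971). Lemma 4 adapts these ideas to the parametrizations of equivalent DAGs.

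## B ESTIMATION ALGORITHM

All local distributions are estimated by empirical conditional frequencies. If a step is undefined, its output is arbitrary.

**Step 1: the class.** Set $b=(2\Delta+6)(\Delta+2)$ and
$$\operatorname{dep}(u,v|Z)=\max_x\big|\theta(x_u,x_v,x_Z)\,\theta(x_Z)-\theta(x_u,x_Z)\,\theta(x_v,x_Z)\big|.$$
Declare $u,v$ non-adjacent if some $Z$ with $|Z|\le\Delta$ has empirical dependence below $d^{-b}/2$, and record one such $Z$. Declare an unshielded triple $u-w-v$ a v-structure if $w\notin Z$. This is the constraint-based method of Spirtes et al. (2000).

**Step 2: the sources.** Consider a chain component $H$ with $L>K$ nodes. All distributions in this step are conditional on its outside parents. Call two nodes *far* if their distance is at least $5+\log^2L$.

For each unordered far pair, fix a shortest path $R=(r=u_0,\dots,u_\ell=r')$ and work in $H'=H[N[R]]$. For $1\le j<\ell$, define:

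- $C_j$, the component containing $r'$ after deleting the ball of radius $j$ around $r$;
- $S_j=N[C_j]\setminus C_j$;
- $A_j$, the component of $H'-S_j$ containing $r$.

The *windows* are $U_j=N[C_j]\cap N[A_{j+3}]$ for $j=1,4,7,\dots$ with $j+3<\ell$. The *ends* of $U_j$ are $S=S_j$ and $S'=S_{j+3}$. The type of a window records its graph and ends, the colours and relative order of its nodes and outside parents, and the orientations allowed by each of the sources $r,r'$. Keep the windows of the most frequent type. Let $\hat\nu_{rr'}$ be the empirical law of their distributions $\theta_U$.

Let $M^\psi$ be the law of $\theta_{U\setminus S|S}$ under source $r$ and prior $\psi$. Let $\mathcal K_\to(\psi)$ be the set of laws of $\theta_S\cdot\kappa$, where $\kappa\sim M^\psi$ is independent of $\theta_S$, and $\theta_S$ has any law on its closed polytope. Define $\mathcal K_\leftarrow(\psi)$ in the same way from $r'$ and $S'$.

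The score of $r$ against $r'$ is the $W$-distance from $\hat\nu_{rr'}$ to $\bigcup_{\psi\in\Phi}\mathcal K_\to(\psi)$. The score of $r'$ against $r$ uses $\mathcal K_\leftarrow$. Choose $\hat r$ to minimize its largest score, where an empty maximum is zero.

**Step 3: the vote.** Form the modules using the estimated sources and solve (3). In each module, read the tables of one allowed orientation from the empirical distribution. Evaluate the posterior of the orientation under $\hat\varphi_\tau$ at their product, and let $\hat p_e$ be its edge marginals. Every other pair has a state fixed by Steps 1 and 2, which receives probability one.

## C PROOFS

### C.1 PROOF FOR PROPOSITION 1

Every derivative of the series converges uniformly. Fix $t$ and an order $k$. The vectors $(\partial^\alpha w_j(t))_{|\alpha|\le k}$ span their whole space. Indeed, a linear functional killing them gives a polynomial $p$ with $p(\mathrm iq)=0$ for all rational $q$ in a ball, so $p=0$.

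Choose finitely many of these vectors forming a basis, and condition on the other $\xi_j$. The derivatives of $\log f+\eta h$ at $t$, up to order $k$, then have a joint density. They almost surely avoid the zeros of the countably many nonzero polynomials over $\mathbb Q(t)$. Take all $k$, note that almost every $t$ has algebraically independent coordinates, and apply Fubini's theorem. ∎

### C.2 PROOF FOR THEOREM 1

We use Lemma 1 and Theorems 2 and 3, whose proofs below do not depend on this section.

**Lemma 2.** *Let $a=2b\Delta+1$ and $m\ge d^a$. For fixed $K$, with probability $1-o(1)$, Step 1 returns $\mathcal E$ and all local distributions are estimated with uniform error $o(1)$. Both bounds are uniform in $\mathcal E$.*

*Proof.* Condition on $G$. Call $(u,v,Z)$, with $|Z|\le\Delta$, *required* in each of these cases:

- $u$ and $v$ are adjacent;
- $u\to w\leftarrow v$ is a v-structure with $w\in Z$;
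- $u-w-v$ is an unshielded non-collider with $w\notin Z$.

There are $O(d^{\Delta+1})$ required triples. Fix one, and condition on all tables other than those of $u$, $v$, $w$ and $Z$. Each expression defining $\operatorname{dep}$ is a polynomial of degree at most $2\Delta+6$ in boundedly many remaining entries.

One of these polynomials has supremum at least a constant. To see this, let the remaining tables ignore every arrow except the one or two in the case at hand, and make the nodes of $Z\setminus\{w\}$ uniform. Then copy a fair bit along the retained arrows or, for a collider, let $w$ be the conjunction of two fair bits.

A nonzero polynomial $p$ of degree at most $k$ on a convex body in $\mathbb R^D$ satisfies $|p|\le\eta\sup|p|$ on at most a fraction $4D\eta^{1/k}$ of the body (Brudnyi & Ganzburg, 1973). The table densities are bounded. A union bound thus shows that, with probability $1-O(1/d)$, all required triples have $\operatorname{dep}\ge d^{-b}$ and all table entries are at least $d^{-b}$. Every configuration of at most $\Delta$ nodes then has probability at least $d^{-b\Delta}$.

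By Hoeffding's inequality, all marginals of bounded size are estimated to within $O(\sqrt{\log d/m})=o(d^{-b\Delta})$ with probability $1-o(1)$. This gives the claim about local distributions. It also shows that no required triple passes the independence test. Each non-adjacent pair passes it for the parent set of one of its nodes. So the skeleton and v-structures are correct. ∎

Condition on the true sources of the large components. Let $p_e$ be the conditional law of $G_e$ given these sources and $\theta$.

**We first compare $T_i$ with its conditional mean.** Knowing $\theta$ is equivalent to knowing the local distributions of all modules. The module orientations therefore remain independent given $\theta$, the data and the panel. Each affects boundedly many pairs. Hoeffding's inequality and a union bound give, with probability $1-o(1)$,
$$\max_{i,s,s'}\Big|T_i(s,s')-\sum_{e:\,\tilde G_{i,e}=s'}p_e(s)\Big|\le d^{4/5}.\tag{4}$$
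We may include $\hat G$ in the panel here, since it is a function of the data.

**We next control the effect of the estimated sources.** Work on the event of Lemma 2. In each large component take a shortest path $R$ from $r$ to $\hat r$. Let $Y$ be the total size of the sets $N[R]$. By Theorem 3, a component with $L$ nodes contributes $O(\log^2L)$ to $Y$ in expectation. Hence $\mathbb EY\le\eta(K)d$, where $\eta(K)\to0$ as $K\to\infty$. By Lemma 1(c), the true and estimated modules, with their types, agree outside these sets.

**We now compare $\hat p_e$ with $p_e$.** Fix $\epsilon>0$. For each type $\tau$, choose a compact set $Q_\tau$ of positive local distributions with $\nu^\varphi_\tau(Q_\tau)\ge1-\epsilon$. We claim that there is $\delta_\tau>0$ such that $W(\nu^\psi_\tau,\nu^\varphi_\tau)<\delta_\tau$ forces the posteriors under $\psi\in\Phi$ and $\varphi$ to differ by at most $\epsilon$ in total variation throughout $Q_\tau$.

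Otherwise, compactness gives counterexamples converging to some $\psi^*\in\Phi$ with $\nu^{\psi^*}_\tau=\nu^\varphi_\tau$. By Theorem 2, $\psi^*$ and $\varphi$ give the same continuous posterior. Locally uniform convergence of positive priors implies locally uniform convergence of posteriors, which is a contradiction.

Let $N_\tau$ be the number of true modules of type $\tau$, and let $\bar\nu_\tau$ be the empirical law of their exact local distributions. Then
$$N_\tau W(\bar\nu_\tau,\nu)=\sup_f\sum_B\Big(f(\theta_{B|P})-\int f\,d\nu\Big).$$
Adding or removing a module changes this by at most one. Estimating the local distributions changes it by $o(d)$. The minimizing property in (3) therefore gives
$$N_\tau W(\nu_\tau^{\hat\varphi_\tau},\nu^\varphi_\tau)\le2N_\tau W(\bar\nu_\tau,\nu^\varphi_\tau)+4Y+o(d).\tag{5}$$
The term $4Y$ is absent for types of small components. The first term on the right has expectation $o(d)$, uniformly in $N_\tau\le d$, by the law of large numbers on a compact space.

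A type for which $W(\nu_\tau^{\hat\varphi_\tau},\nu^\varphi_\tau)\ge\delta_\tau$ has $N_\tau$ at most the right side of (5) divided by $\delta_\tau$. The types from large components have at most $\Delta$ nodes, so they form a finite list independent of $K$. Thus badly fitted types contain at most $C(\epsilon)\eta(K)d+o(d)$ edges in expectation, with $C(\epsilon)$ independent of $K$.

At most $\Delta Y$ edges meet the sets $N[R]$. Modules whose local distribution lies outside $Q_\tau$ contain at most $\epsilon\Delta d$ edges in expectation. On every other edge the posterior error is at most $\epsilon+o(1)$, because the posteriors of priors in $\Phi$ are equicontinuous near $Q_\tau$. Non-adjacent pairs have no error. After enlarging $C(\epsilon)$, on the event of Lemma 2,
$$\mathbb E\sum_e\|\hat p_e-p_e\|_\infty\le2\epsilon\Delta d+C(\epsilon)\eta(K)d+o(d).$$

Choose $\epsilon$ small, then $K$ large, then $d$ large. Markov's inequality and (4) give (i) with $\varepsilon d/12$ in place of $\varepsilon d$, with probability at least $1-\varepsilon$. Each SHD is then estimated to within $\varepsilon d/2$. Since $\hat G$ minimizes the estimated SHD, (ii) follows. The same argument applies to the minimizer over DAGs. ∎

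### C.3 PROOF FOR LEMMA 1

(a) The first edge of a chordless path from a source points forward. The absence of v-structures forces each later edge forward. Every other node thus has a parent, so the source is unique.

For $v\in N[R]\setminus R$, a shortest path from $r$ to $v$ within $R\cup\{v\}$ is chordless. So $v$ has a parent in $R$. Another parent outside $N[R]$ would create a v-structure.

(b) A shortest directed cycle in a chordal graph is a triangle. An orientation is therefore moral with source $r$ exactly when $r$ has no parent, the parents of each node are pairwise adjacent, and no triangle is a directed cycle. Each of these constraints involves the free edges of at most one module. This gives the product.

Suppose that $u-v$ is free and that $x\to u$, with $x$ outside their module. An orientation with $v\to u$ shows that $x$ is adjacent to $v$. One with $u\to v$ shows that this edge, which is not free, is $x\to v$. So outside parents are shared. Every module other than $\{r\}$ has an outside parent, namely a parent of its earliest node in a topological order. Hence it has at most $\Delta$ nodes.

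(c) Edges leaving $N[R]$ point outward, so no triangle crossing its boundary is a directed cycle. The constraints in (b) split into those for $H[N[R]]$ and those for the other edges. The latter do not involve $r$. ∎

### C.4 PROOF FOR THEOREM 2

Fix an equivalence class. Let $\Theta$ be the set of positive distributions, one for each context, that factorize over it. The tables of each DAG in the class form a coordinate *chart* on $\Theta$, and we call each table a *block*. If a clique $S$ has no parents outside itself, we also allow its tables to be merged into one block $\theta_S$. This will be used in Appendix C.5. Changes of chart are diffeomorphisms given by rational functions over $\mathbb Q$.

**Lemma 3 (Separation).** *Let $\theta_{v|A}$ be a block of one chart. Let $i$ be a different block of any chart, either a table or a marginal $\theta_S$ with $v\notin S$. Then some coordinate vector field of the latter chart fixes $i$ and does not identically fix $\theta_{v|A}$.*

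*Proof.* The coordinate fields outside block $i$ span the directions that fix $i$. It suffices to find one such direction, at one point, that moves $\theta_{v|A}$.

If $i$ is a table of another node or a marginal, start from the uniform distribution and change the marginal of $X_v$.

Otherwise $i=\theta_{v|A'}$ with $A'\ne A$. If there is $u\in A\setminus A'$, start from the uniform distribution and introduce dependence between $X_u$ and $X_v$, keeping their marginals uniform. If not, take $u\in A'\setminus A$. Start from a distribution in which only $X_u$ and $X_v$ are dependent. Change the marginal of $X_u$, with $\theta_{v|u}$ fixed, in a direction that changes the marginal of $X_v$. In both cases $u$ and $v$ are adjacent, so the curve stays in $\Theta$. ∎

Fix a chart $t$ and a point $t^0$. Put $z=t-t^0$, and let $k=\mathbb Q(t^0)$. Replace each smooth function by its Taylor series in $\mathbb R[[z]]$, and let $\mathbb F$ be the fraction field of this ring. Changes of chart and their Jacobians lie in $k[[z]]$, as do the coefficients of all coordinate vector fields. A nonzero rational function has a nonzero series.

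For a block $i$, let $\mathbb F_i$ be the subfield killed by all vector fields that fix $i$. It contains the series of every smooth function of $i$. In any chart containing $i$, it is the common kernel of the coordinate derivatives outside $i$. It is therefore preserved by all coordinate derivatives of that chart.

Let $f$ be a generic function of the block $t_v$. Call $t^0$ *good* for $f$ if the numbers $\partial^\alpha\log f(t_v^0)$, $|\alpha|\ge1$, are algebraically independent over $k$. Almost every point is good. Indeed, given $t^0_v$ as in Condition 1, almost every choice of the other coordinates is algebraically independent over the countable field generated by $t_v^0$ and these numbers.

**Lemma 4 (Elimination).** *Suppose that*
$$\sum_cJ_c\prod_{i\in I_c}a_{c,i}=0,\qquad J_c\in k[[z]],\quad a_{c,i}\in\mathbb F_i,\tag{6}$$
*where the sum is finite and $I_c$ is the set of blocks of a chart. Let the term $c_0$ use the chart $t$, and let $i_0$ be its table $t_v$. Suppose that $a_{c_0,i_0}=f(t_v)$, that $t^0$ is good for $f$, and that no marginal block in (6) contains $v$. Then there are $b_c\in\mathbb F_{i_0}$, with $b_{c_0}=1$, such that*
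$$\sum_{c:\,i_0\in I_c}J_c\,b_c\prod_{i\in I_c\setminus\{i_0\}}a_{c,i}=0.$$

The lemma deletes every term that lacks the block $i_0$, and the result again has the form (6).

*Proof.* Let $\mathbb L$ be the field generated by $k[[z]]$ and the fields $\mathbb F_i$ for the blocks $i\ne i_0$ in (6). It is closed under each $\partial/\partial z_j$, by the chain rule.

**We first show that $f\notin\mathbb L$.** Otherwise $g=\partial_1f/f$ lies in $\mathbb L$, where $\partial_1$ is one derivative in block $v$. Then $g$ is a rational function, with coefficients in $k[[z]]$, of finitely many elements $g_l\in\mathbb F_{i_l}$, with $i_l\ne i_0$.

Let $\delta:\mathbb R\to\mathbb R$ be any field derivation vanishing on $k$. Apply it coefficientwise to series, and extend it to $\mathbb F$. It kills $k[[z]]$ and commutes with each $\partial/\partial z_j$. It thus commutes with every coordinate vector field, and so preserves each $\mathbb F_i$. The chain rule gives
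$$\delta g\in\mathcal V:=\sum_lE_l\,\mathbb F_{i_l},$$
where the $E_l\in\mathbb F$ do not depend on $\delta$.

The Taylor coefficients of $g$ are algebraically independent over $k$. In characteristic zero, arbitrary values on an algebraically independent set extend to a derivation. So $\delta g$ can be any series in $z_v$, and $\mathbb R[[z_v]]\subseteq\mathcal V$.

For each block $i\ne i_0$, let $X_i$ be the vector field of Lemma 3. If $E\ne0$, the operator $X_i-(X_iE)/E$ kills $E\mathbb F_i$. It sends any other summand $E'\mathbb F_i$ into a single summand of the same form. For a different block $i'$, it sends $E'\mathbb F_{i'}$ into a finite sum of multiples of $\mathbb F_{i'}$, as one sees by writing $X_i$ in a chart containing $i'$.

We can therefore remove the summands of one block one at a time, and then pass to the next block. Removed blocks never reappear. This yields a finite composition $\mathcal P$ of such operators with $\mathcal P\mathcal V=0$.

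On series in $z_v$, $\mathcal P$ acts as $\sum_\alpha p_\alpha\partial_v^\alpha$ with $p_\alpha\in\mathbb F$. Its top-order symbol is the product of the $v$-components of the fields used, which is nonzero by Lemma 3. Take $\alpha$ of least degree with $p_\alpha\ne0$. Then $\mathcal Pz_v^\alpha=\alpha!\,p_\alpha\ne0$. This contradicts $\mathbb R[[z_v]]\subseteq\mathcal V$.

**We now eliminate.** Write (6) as $\sum_{c:\,i_0\in I_c}a_{c,i_0}D_c+D_*=0$, with $D_c,D_*\in\mathbb L$. For each derivative $\partial^\beta$ in the variables outside block $v$,
$$\sum_ca_{c,i_0}\,\partial^\beta D_c=-\partial^\beta D_*.$$
Suppose that the unit vector at $c_0$ were in the $\mathbb F$-span of the rows $(\partial^\beta D_c)_c$. Their entries lie in $\mathbb L$, so it would be in their $\mathbb L$-span. This would give $f\in\mathbb L$. Hence the common null space $\mathcal N$ of these rows contains a vector with nonzero entry at $c_0$.

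By the product rule, $\mathcal N$ is preserved by derivatives outside block $v$. Such a derivative of a vector in its reduced echelon basis lies in $\mathcal N$ and vanishes at every pivot, so it is zero. The basis vectors thus have entries in $\mathbb F_{i_0}$. One of them is nonzero at $c_0$. Normalize it to obtain $(b_c)$, and use the row $\beta=0$. ∎

We can now prove Theorem 2. Primes denote the second population. Fix $G$ with $\pi_G>0$. By almost sure faithfulness, the two laws of $\theta$ still agree when restricted to the class of $G$. Their densities in the chart of $G$ are smooth, so
$$\sum_{H\sim G}J_H\,\pi_H\prod_vf_{H,v}-\sum_{H\sim G}J_H\,\pi'_H\prod_vf'_{H,v}=0,\tag{7}$$
where $J_H$ is the absolute Jacobian of the change of chart and $J_G=1$. Expand at a point that is good for every $f_{G,v}$. Fix a node $w$ and absorb signs and weights into the factors at $w$. Then (7) has the form (6).

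Apply Lemma 4 in turn to the tables of $G$ at all nodes $v\ne w$. A DAG with the same skeleton as $G$ and the same parents at these nodes equals $G$. What remains is
$$\pi_Gf_{G,w}=\pi'_Gf'_{G,w}\prod_{v\ne w}b_v,$$
where each $b_v$ is killed by the derivatives in block $w$. So $\pi_G'>0$, and the series $f'_{G,w}/f_{G,w}$ is constant.

This holds for every $w$. Hence $\pi'_G\prod_vf'_{G,v}=\lambda\pi_G\prod_vf_{G,v}$ as series, for some real $\lambda$. If $\lambda\ne1$, merge the two terms for $G$ in (7) and repeat the elimination. This gives $(1-\lambda)\pi_Gf_{G,w}=0$, which is impossible.

So the two weighted densities for $G$ agree at almost every point. The graphs with $\pi_G>0$ account for total mass one in both populations, and the joint laws coincide. ∎

### C.5 PROOF FOR THEOREM 3

We use the notation of Step 2. By Lemma 1(c), given a source in $R$, the restriction to $H'$ follows model (1) on $H'$, with the outside parents as context.

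**We first describe the windows.** The nodes of $S_j$ are at distance $j$ from $r$, and $A_j$ contains the ball of radius $j-1$. Thus every node of $S_j$ has neighbours in both $A_j$ and $C_j$, and $N[A_j]=A_j\cup S_j$. Two non-adjacent nodes of $S_j$ would lie on a chordless cycle through these two components. So $S_j$ is a clique.

The sets $A_j$ increase with $j$, and the sets $C_j$ decrease. Also $S_j\subseteq A_{j+3}$ and $S_{j+3}\subseteq C_j$. The window $U_j$ thus contains its two ends, which are disjoint. It also contains $u_{j+1}$ and $u_{j+2}$, which lie in neither end.

We have $N[u_i]\subseteq A_j$ for $i\le j-2$, and $N[u_i]\subseteq C_{j+3}$ for $i\ge j+5$. Hence $|U_j|\le6(\Delta+1)$, and there are finitely many window types.

Let the source be $r$. Apply Lemma 1(a) to $A_j$ and to $A_{j+3}$. Every edge between $U_j\setminus S_j=C_j\cap N[A_{j+3}]$ and its complement either enters from $S_j$ or points out of $N[A_{j+3}]$. So this set is a union of modules, and $\theta_{U_j\setminus S_j|S_j}$ is the product of its tables.

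It follows that $\theta_{U_j\setminus S_j|S_j}$ has law $M^\varphi$ and is independent of the modules in $N[A_j]$. Those modules determine $\theta_{S_j}$ and the distributions of all earlier windows. The symmetric statements hold for source $r'$.

**Lemma 5 (Irreversibility).** *For every window type and every $\psi\in\Phi$, the sets $\mathcal K_\to(\varphi)$ and $\mathcal K_\leftarrow(\psi)$ are disjoint. The same holds with the directions exchanged.*

*Proof.* Suppose that a law of $\theta_U$ belongs to both sets. Let $\rho$ and $\rho'$ be the laws of $\theta_S$ and $\theta_{S'}$. The ends are disjoint and the conditional factors are positive. So the forward representation makes $\theta_{S'}$ positive, and the backward one makes $\theta_S$ positive. The law is therefore carried by the set $\Theta$ of positive distributions that factorize over the cliques of $H[U]$.

The map $\theta\mapsto(\theta_S,\theta_{S'})$ is a submersion on $\Theta$. Indeed, exponential tilts by functions of $x_S$ and of $x_{S'}$ stay in $\Theta$. In each context, the derivative along these tilts is the covariance matrix of the indicators of the values of $X_S$ and $X_{S'}$, with one value of each omitted. It is nonsingular because $\theta>0$ and $S\cap S'=\emptyset$.

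Near a point of $\Theta$ in the support, take coordinates $(x,y,w)$ with $x=\theta_S$ and $y=\theta_{S'}$. The two representations read
$$F(x,y,w)\,\rho(dx)\,dy\,dw=F'(x,y,w)\,dx\,\rho'(dy)\,dw,$$
with $F,F'$ smooth and positive. Divide by $F$ and integrate against a smooth bump function of $(y,w)$. This shows that $\rho$ has a smooth density locally. So does $\rho'$, by symmetry. Both densities are positive on some open set.

On that set we obtain an identity of the form (6). It has one term for each forward orientation, with factors $\rho(\theta_S)$ and the generic densities at the nodes outside $S$. It has one term for each backward orientation, with factors $\rho'(\theta_{S'})$ and the densities from $\psi$.

Fix a forward orientation and a point that is good for its densities. First apply Lemma 4 at $u_{j+2}$, which lies in neither end. By Lemma 1(a), $u_{j+1}$ is a parent of this node in every forward orientation and in no backward one. All backward terms therefore disappear.

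Now apply Lemma 4 at each remaining node outside $S$. Only the chosen orientation survives. The resulting equation says that a nonzero multiple of the series of $\rho$ vanishes, which contradicts positivity. ∎

The sets $\mathcal K_\to(\varphi)$ and $\bigcup_{\psi\in\Phi}\mathcal K_\leftarrow(\psi)$ are continuous images of compact sets. By Lemma 5 their distance is positive. Let $\gamma>0$ be the least such distance over window types and directions.

Let $r$ be the true source and let $r'$ be far from it. Name the direction from $r$ to $r'$ forward. The most frequent type has at least $c_1\log^2L$ windows, for a constant $c_1>0$. For a 1-Lipschitz $f$, the quantities
$$f(\theta_{U_j})-\int f(\theta_{S_j}\cdot\kappa)\,M^\varphi(d\kappa)$$
over these windows are martingale differences bounded by one.

Apply Azuma's inequality to a finite $\gamma/16$-net of the 1-Lipschitz functions modulo constants, and take a union bound over $r'$. Outside an event of probability $CLe^{-c\log^2L}$, every exact empirical law for a pair $(r,r')$ is within $\gamma/4$ of $\mathcal K_\to(\varphi)$. The nearby element is the one in which $\theta_S$ has the empirical law of the $\theta_{S_j}$.

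If the supplied distributions are accurate to within $\gamma/8$, every score of $r$ is at most $3\gamma/8$. Every far node scores at least $5\gamma/8$ against $r$. Hence $\hat r$ is not far from $r$. Decreasing $c$ so that $c\le\gamma/8$ completes the proof. ∎
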